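\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\boldsymbol{\xi}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\operatorname{D}_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pl}{\operatorname{polylog}P}
\newcommand{\Ein}{\mathcal{E}_{\mathrm{in}}}
\newcommand{\Et}{\mathcal{E}_{\mathrm{test}}}

\title{Squared-exponential deep kernel machines adapt with one hidden layer, and can memorise noise with two}
\author{Claude}
\date{Autonomous unpublished manuscript}

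\begin{document}
\maketitle

\begin{abstract}
Infinite-width limits that retain representation learning are meant to explain why deep Bayesian models generalise.
One such limit turns a deep Gaussian process into a deep kernel machine (DKM), but whether a DKM recovers the function behind its data has remained unknown.
We study the global optimum of the full DKM objective with squared-exponential kernels and a fixed likelihood variance, for regression on $P$ points with Gaussian label noise in fixed dimension $d$.
With one hidden layer, and a likelihood variance above the noise variance, the DKM is consistent.
Without tuning, it attains the minimax rate, up to logarithms, for H\"older functions of two or more unknown polynomial features.
With two or more hidden layers, $d\ge2$ and a bounded input density, the posterior instead collapses onto the noisy labels, for every fixed regularisation strength $\nu$.
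For two hidden layers, uniform inputs and polynomial targets, the collapse ends abruptly at $\nu=P^{1-2/d}$, up to logarithms.
The collapse can ruin prediction: on the unit square, with $\nu$ fixed, the test error of the two-layer DKM stays above an inverse power of $\log P$, even when the target is zero.
For $d\ge3$ and $\nu$ fixed, no DKM with two or more hidden layers is universally consistent.
Finally, we extend the collapse to the corresponding limit of ReLU networks with two or more hidden layers and $d\ge4$.
\end{abstract}

\section{Introduction}

A Gaussian process (GP) with a fixed kernel cannot change its representation in response to the labels.
The same is true of the standard infinite-width limit of a deep model, the NNGP.
\citet{yang2023} removed this restriction by letting the number of copies of the labels grow with the width.
In their Bayesian representation learning limit, the Gram matrices of a deep Gaussian process (DGP) maximise a log-likelihood minus a chain of KL-divergences.
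They call the resulting method a deep kernel machine (DKM), and offer it both as a theory of finite models and as a successor to kernel methods.

Both roles raise a statistical question.
Kernel methods are trusted because they recover the regression function as data accumulate, and a learned representation is supposed to make that recovery faster.
Does the DKM objective deliver this?
The answer is not evident.
A DKM optimises $P^2$ numbers per layer on $P$ datapoints, but it also has two apparent safeguards: the KL-divergences, and the log-determinant (or Occam factor) in the likelihood.

We find that, for squared-exponential kernels in input dimension at least two, the answer changes between the first and second hidden layers.
With one hidden layer, the safeguards work as long as the likelihood variance exceeds the noise variance, and representation learning can turn a logarithmic rate into a polynomial one.
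With two, the layers cooperate to defeat both safeguards, for any fixed likelihood variance and regularisation strength.
The first layer makes almost every pattern of labels faintly visible, and the second amplifies the pattern that was observed.
The result is a confident fit to the noise.

\section{Contributions}

All results are asymptotic in $P$, for fixed dimension $d$ and Gaussian label noise.
Unless we say otherwise, kernels are squared-exponential and the likelihood variance is fixed.
\begin{itemize}[noitemsep]
\item We show that a one-layer DKM is consistent and adapts to smoothness and to unknown polynomial features, if the likelihood variance exceeds the noise variance (Sec.~\ref{sec:one}).
\item We show that deeper DKMs memorise the noise when $d\ge2$, the input density is bounded and the regularisation strength is $\nu=O(P^{1-2/d})$. This holds for all continuous non-constant isotropic kernels, with or without skip connections, and there is a version for ReLU networks (Sec.~\ref{sec:two}).
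\item For two layers, uniform inputs and polynomial targets, we show that $P^{1-2/d}$ is the exact threshold, up to logarithms (Sec.~\ref{sec:threshold}).
\item We prove that memorisation harms the test error in three settings: two layers with $d=2$; two layers and a linear top kernel with $d\ge2$; and any depth $L\ge2$ with a singular input distribution and $d\ge3$ (Sec.~\ref{sec:test}).
\item We give a function of one coordinate on which deeper DKMs suffer the curse of dimensionality for every common value of $\nu$, while the one-layer DKM does not (Sec.~\ref{sec:tuning}).
\end{itemize}

\section{Related work}

To our knowledge, no consistency theorem, inconsistency theorem or convergence rate was previously available for the DKM objective.
Four lines of work are close.

First, there are theories of wide Bayesian networks with adaptive kernels \citep{yang2023,seroussi2023,lauditi2025,papagiannouli2026}.
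These describe the posterior for a given dataset.
\citet{rubin2025} estimate sample complexity by comparing patterns of feature learning, including the rank-one amplification that we apply to the noise.
\citet{vaintrob2026} show that, at fixed depth, mean-field networks of infinite and polynomial width learn the same Boolean-cube targets from polynomially many samples.
That equivalence does not address consistency or rates under label noise.

Second, overfitting has been seen in experiments on deep kernel learning \citep{ober2021} and on convolutional DKMs \citep{milsom2024}.
Our results show that, in DKMs, overfitting can be a property of the exact optimum that more data does not remove.

Third, there is Bayesian nonparametrics.
A squared-exponential GP can have logarithmic rates when its lengthscale is fixed \citep{vdv2011}, and adapts when the lengthscale is random \citep{vdv2009}.
\citet{rousseau2017} treat hyperparameters chosen by marginal likelihood, and suitably modified DGP priors adapt to compositional structure \citep{finocchio2023,castillo2024}.
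Our one-layer result uses tools from this literature.

Fourth, fitting noise can be harmless \citep{bartlett2020,haas2023} or harmful \citep{rakhlin2019}.
Those works study estimators that interpolate by design.
A DKM is regularised, and selects its own kernel, so we must prove both that it fits the noise and that doing so has a price.

\section{Results}

Inputs $x_1,\dots,x_P$, the rows of $\X$, are IID from a non-atomic distribution $\mu$ on $[0,1]^d$.
The labels are $\y=f_*(\X)+\e$, where $f_*$ is continuous, $|f_*|\le1$, and $\e\sim\N(0,\tau^2\I)$ is independent of $\X$, with $\tau>0$.

A DKM with $L$ hidden layers has Gram matrices $\G_1,\dots,\G_L$, with $\G_0=\X\X^T$ (a fixed rescaling of the inputs changes only constants).
The kernels are $\K_\ell=\K(\G_\ell)$, where
\[
K_{ij}(\G)=e^{-R_{ij}(\G)/2},\qquad R_{ij}(\G)=G_{ii}-2G_{ij}+G_{jj}.
\]
With equal widths, the objective of \citet{yang2023} is
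\[
\mathcal{L}=\log\N(\y;0,\K_L+\sigma^2\I)-\nu\sum_{\ell=1}^L\KL\big(\N(0,\G_\ell)\,\|\,\N(0,\K_{\ell-1})\big).
\]
We write $D_\ell$ for twice the $\ell$th divergence, and minimise
\begin{equation}\label{eq:J}
J=-2\mathcal{L}-P\log(2\pi\sigma^2)=\log\det(\I+\K_L/\sigma^2)+\y^T(\K_L+\sigma^2\I)^{-1}\y+\nu\sum_\ell D_\ell .
\end{equation}
Each term is nonnegative.
The sublevel sets are compact, so minimisers exist.
Our statements hold for every minimiser, so uniqueness is not needed.

The top layer is a GP, whose posterior mean we call $\hat f$.
Writing $[\cdot]$ for clipping to $[-2,2]$, we measure error against the \emph{noise-free} target:
\[
\Ein=\frac1P\sum_{i=1}^P\big(\hat f(x_i)-f_*(x_i)\big)^2,\qquad \Et=\int\big([\hat f]-f_*\big)^2d\mu .
\]
Clipping only reduces the error, so our lower bounds also hold without it.

Constants $c,C>0$ may depend on anything held fixed, but not on $P$.
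We write $\pl$ for $(\log P)^C$, where $C$ may change between occurrences.
``With high probability'' means with probability tending to one.

\subsection{A DKM can be written in terms of operators on features}

Let $\Phi$ be the feature map of the kernel $e^{-|h-h'|^2/2}$ on a Hilbert space.
It has unit norm and is $1$-Lipschitz.
Set
\begin{equation}\label{eq:features}
\phi_0(x)=\Phi(x),\qquad h_\ell=A_\ell^{1/2}\phi_{\ell-1},\qquad \phi_\ell=\Phi(h_\ell),\qquad \hat f=\langle w,\phi_L\rangle .
\end{equation}
Here $A_\ell=I+S^*\K_{\ell-1}^{-1}(\G_\ell-\K_{\ell-1})\K_{\ell-1}^{-1}S$, where $(Sv)_i=\langle\phi_{\ell-1}(x_i),v\rangle$.
The vectors $h_\ell(x_i)$ have Gram matrix $\G_\ell$.
At test points, Eq.~\eqref{eq:features} is the prediction algorithm of \citet{yang2023} with all training points used as inducing points.

In these terms, $D_\ell=D(A_\ell)$, where $D(A)=\tr(A-I)-\log\det A$.
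Conversely, any positive invertible $A$ with $A-I$ of finite rank gives a Gram matrix with $D_\ell\le D(A)$, by the data processing inequality.
Since $\lambda-1-\log\lambda\ge(\lambda-2)/2$,
\begin{equation}\label{eq:trace}
\tr(A-2I)_+\le 2D(A),\qquad \|A\|\le 2+2D(A).
\end{equation}
The quadratic term in Eq.~\eqref{eq:J} is the optimal value of ridge regression,
\begin{equation}\label{eq:ridge}
\y^T(\K_L+\sigma^2\I)^{-1}\y=\min_{f=\langle v,\phi_L\rangle}\ |v|^2+|\y-f(\X)|^2/\sigma^2,
\end{equation}
attained at $v=w$.
The NNGP, with all $A_\ell=I$, has $J\le(P+|\y|^2)/\sigma^2$.
So, on the high-probability event $|\y|^2\le CP$, every minimiser satisfies
\begin{equation}\label{eq:basic}
\nu\sum_\ell D_\ell+|w|^2+|\y-\hat f(\X)|^2/\sigma^2\le J\le CP .
\end{equation}

\subsection{One hidden layer adapts to smoothness and to nonlinear features}\label{sec:one}

\begin{theorem}\label{thm:one}
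Let $L=1$, and fix $\nu>0$ and $\sigma>\tau$.
Then $\Ein+\Et\to0$ in probability.
Suppose further that $f_*=g\circ p$, where $p:\Reals^d\to\Reals^t$ is a polynomial map, $t\ge2$, and $g$ is H\"older of order $\beta>0$ on a box containing $p([0,1]^d)$.
Then, with high probability,
\[
\Ein+\Et\le P^{-2\beta/(2\beta+t)}\pl .
\]
\end{theorem}

The proof is in Appendix~\ref{app:one}.
The DKM is not told $p$, $t$ or $\beta$.
For $t\le d$, the exponent is minimax even if $p$ is a known coordinate projection \citep{stone1982}.
A function of one feature is covered by taking $t=2$.

\subsection{Two hidden layers memorise the noise}\label{sec:two}

Define
\[
\nu_*=P^{1-2/d}.
\]
When $d\ge2$, every fixed $\nu$ is $O(\nu_*)$.
The next result allows any kernel of the form
\begin{equation}\label{eq:general}
K_{ij}(\G)=\alpha G_{ij}+k\big(R_{ij}(\G)\big),
\end{equation}
where $\alpha\ge0$, and $k$ is continuous, non-constant and positive definite in every dimension.
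This includes the squared exponential, the Mat\'ern family and the skip-connection kernel of \citet{yang2023}.

\begin{theorem}\label{thm:two}
Fix $L\ge2$, $d\ge2$, $\sigma>0$ and a kernel as in Eq.~\eqref{eq:general}.
Let $\mu$ have a bounded density, and let $\nu=O(\nu_*)$.
Then $\min J/P\to0$ in probability.
Consequently, in probability,
\[
\frac1P|\y-\hat f(\X)|^2\to0,\qquad \frac1P\sum_i\operatorname{Var}\big(f(x_i)\mid\y\big)\to0,\qquad \Ein\to\tau^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}.
The model therefore becomes certain that the noise is signal, even when it is given the correct noise variance.
Optimising $\sigma$ does not help.
As $J\ge0$, any $\sigma\ge\sigma_0$ gives $-2\mathcal L\ge P\log(2\pi\sigma_0^2)$, which Theorem~\ref{thm:two} beats at $\sigma_0/2$.
So the fitted noise level tends to zero.

The same collapse occurs for Bayesian neural networks.
In their limiting objective \citep[Appendix~A]{yang2023}, layer $\ell$ has a distribution $Q_\ell$ over preactivations $\mathbf f\in\Reals^P$.
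With $\varphi=\sqrt2\,\mathrm{relu}$, it uses $\K_\ell=\E_{Q_\ell}[\varphi(\mathbf f)\varphi(\mathbf f)^T]$ and $D_\ell=2\KL(Q_\ell\|\N(0,\K_{\ell-1}))$ in Eq.~\eqref{eq:J}.
We take $\K_0$ to be the Gram matrix of the vectors $(1,x_i)$.

\begin{proposition}\label{prop:relu}
For this ReLU model, fix $L\ge2$, $d\ge4$ and $\sigma>0$, let $\mu$ have a bounded density, and let $\nu=o(P^{1-3/d})$.
Then $\inf J/P\to0$ in probability, and the three limits in Theorem~\ref{thm:two} hold at any point within $o(P)$ of the infimum.
\end{proposition}

Depth alone is not the cause, as ordinary Bayesian inference avoids the collapse.

\begin{proposition}\label{prop:finite}
Fix $\sigma>\tau$.
The posterior mean of a squared-exponential DGP with fixed depth, fixed widths at least $d$, and one copy of the labels has $\Ein\to0$ in probability.
\end{proposition}

\subsection{The KL-divergence does not charge for the choice of a direction}

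The idea behind Theorem~\ref{thm:two} is a rank-one update.
Setting $\G_2=\K_1+b\,\y\y^T$ costs $D_2\le b\,\y^T\K_1^{-1}\y$, and it lets the top layer fit $\y$ at a cost of order $1/b$.
If $\K_1$ has eigenvalues bounded below, we can take $b$ to be a large multiple of $1/P$.
A divergence of order one then removes a residual of order $P$.
It makes no difference that the amplified direction takes $P$ numbers to describe.

The log-determinant should prevent such a well-conditioned $\K_1$, but it does not.
The first layer can stretch the inputs until the lengthscale is a large constant multiple of the spacing, $P^{-1/d}$, between datapoints.
Most eigenvalues are then too small to contribute to the log-determinant, yet they stay bounded below as $P$ grows.
This stretch costs a small multiple of $\nu P^{2/d}$, which is affordable when $\nu=O(\nu_*)$.

A single hidden layer cannot do both jobs, because it acts on $\K_0$, which has only $\pl$ usable directions.
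This protection is specific to very smooth kernels.

\subsection{Memorisation ends at a sharp threshold}\label{sec:threshold}

Two nonlinear layers could conceivably memorise more cheaply than this, for instance by multiplying their stretches.
We show that they cannot do so at any substantially larger $\nu$ (Appendix~\ref{app:threshold}).

\begin{theorem}\label{thm:threshold}
Let $L=2$ and $d\ge2$, fix $\sigma>0$, and let $\mu$ be uniform and $f_*$ a polynomial.
There is a constant $C$ such that, if $\nu\ge\nu_*(\log P)^C$, then with high probability
\[
\Ein+\Et\le\frac{\pl}{P}.
\]
\end{theorem}

Across a logarithmic window around $\nu_*$, the error $\Ein$ thus falls from the full noise variance to an almost parametric rate.

\subsection{Memorisation can ruin the test error}\label{sec:test}

A predictor can fit noise harmlessly if it does so with very narrow spikes.
In the following settings, the DKM cannot afford them (Appendix~\ref{app:test}).

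\begin{theorem}\label{thm:test}
Fix $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $L=2$ and $d\ge2$, let $\mu$ be uniform and $f_*$ a polynomial, and let $c\le\nu\le C\nu_*$.
With high probability,
\[
\Et\ge\frac{(\nu/\nu_*)^{d/2}}{\pl}.
\]
In particular, $\Et\ge1/\pl$ when $d=2$ and $\nu$ is fixed.
\item In the setting of (a), replace the top kernel by the linear kernel, $\K_2=\G_2$.
Then $\Et\ge1/\pl$ with high probability, for every $d\ge2$.
\item For each $d\ge3$ there is a non-atomic $\mu$ with the following property.
For every $f_*$, every $L\ge2$ and every fixed $\nu$, there is a $c>0$ such that $\Et\ge c$ with high probability along an infinite sequence of sample sizes.
\end{enumerate}
\end{theorem}

For example, take the zero function on the unit square, with $\sigma>\tau$ and $\nu=1$.
The two-layer NNGP has test error at most $\pl/P$ (the case $\nu=\infty$ of Theorem~\ref{thm:threshold}).
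Letting the same architecture learn its representation raises the error to at least $1/\pl$.

\subsection{Tuning the regularisation does not remove the curse of dimensionality}\label{sec:tuning}

Raising $\nu$ above $\nu_*$ leaves a total divergence of only $O(P^{2/d})$ for learning features.
In high dimension, this is too little (Appendix~\ref{app:tuning}).

\begin{theorem}\label{thm:tuning}
Fix $L\ge2$, $d\ge2$ and $\sigma>0$.
Let $\mu$ be uniform, and let
\[
f_*(x)=\tfrac13\sum_{j\ge1}2^{-j/2}\cos(2\pi2^jx^{(1)}),
\]
where $x^{(1)}$ is the first coordinate.
With high probability, simultaneously for all $\nu>0$,
\[
\Ein+\Et\ge\frac{P^{-2L/d}}{\pl}.
\]
The NNGP of any fixed depth has $\Et\ge1/\pl$ with high probability.
\end{theorem}

This target is H\"older of order $1/2$.
For $\sigma>\tau$, Theorem~\ref{thm:one} gives the one-layer DKM an error of at most $P^{-1/3}\pl$ in every dimension.
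One learned layer is thus exponentially more sample-efficient than none, and further learned layers give up most of the exponent when $d\gg L$.

\section{Conclusion}

We gave a statistical theory of DKMs for noisy regression in fixed dimension.
With squared-exponential kernels and $\sigma>\tau$, one hidden layer yields an adaptive estimator.
For $d\ge2$ and bounded input densities, further layers make the posterior collapse onto the noise unless $\nu$ grows faster than $P^{1-2/d}$.
The collapse does not occur in the fixed-width DGP of Proposition~\ref{prop:finite}, so the limit and that model can behave quite differently on large datasets.

Our results have limits.
They concern global optima of the full objective, and not sparse DKMs or early stopping.
The constants in Theorem~\ref{thm:two} are large, so we make no claim about particular sample sizes.
We do not cover a $\sigma$ that grows with $P$, or a different $\nu$ in each layer, and either might serve as a remedy.
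Finally, with uniform inputs and fixed $\nu$, we have not determined whether the test error of a deep DKM tends to zero.
Theorem~\ref{thm:test}(a,b) only bounds how quickly it can.

\appendix

\section{Basic estimates}

Throughout the appendices, $P$ is large, and RKHS stands for reproducing kernel Hilbert space.
Polynomials may take values in a Hilbert space.
The range of a polynomial of degree $\pl$ in a fixed number of variables lies in a subspace of dimension $\pl$.

\begin{lemma}\label{lem:poly}
On a ball of radius $r\ge1$, the map $\Phi$ is within $\delta$ of a polynomial map of degree $C(r^2+\log(1/\delta))$.

Consequently, suppose that all $\|A_j\|\le P^3$, and that $h_1,\dots,h_\ell$ have diameter at most $\pl$ on $\Omega\subset[0,1]^d$.
Then for any fixed $C_0$, the functions $\phi_\ell$, $h_{\ell+1}$ and $\langle w,\phi_\ell\rangle$, with $|w|\le P$, are within $P^{-C_0}$ on $\Omega$ of polynomials in $x$ of degree $\pl$.
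\end{lemma}
\begin{proof}
Let $v$ be the displacement from the centre of the ball.
Up to an isometry, $\Phi=e^{-|v|^2/2}\bigoplus_{n\ge0}v^{\otimes n}/\sqrt{n!}$.
Truncate both this sum and the Taylor series of the exponential after $C(r^2+\log(1/\delta))$ terms.
For the second claim, compose these approximations on slightly larger balls, with $\delta$ a sufficiently small power of $P$.
Each layer multiplies earlier errors by at most $P^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:net}
There is a data-independent family of $\exp(\pl)$ polynomial maps of degree $\pl$ with the following property.
Whenever $\|A_1\|\le P^3$, one of these maps reproduces all squared distances $|h_1(x)-h_1(x')|^2$ on the cube to within $P^{-10}$.
\end{lemma}
\begin{proof}
Approximate $\phi_0$ to within $P^{-20}$ by a polynomial $\tilde\phi$, whose range lies in a subspace $V$ of dimension $\pl$.
The Gram function of $A_1^{1/2}\tilde\phi$ depends only on the compression of $A_1$ to $V$.
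Use the maps $\tilde A^{1/2}\tilde\phi$, where $\tilde A$ runs over a $P^{-20}$-net of the positive semidefinite operators on $V$ of norm at most $P^3$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Gamma_a(u,u')=e^{-a^2|u-u'|^2/2}$ on $\Reals^t$, with RKHS norm $\|\cdot\|_a$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $b\le a$, then $\Gamma_a\succeq(b/a)^t\,\Gamma_b$.
\item If $g$ is H\"older of order $\beta$ on a box, then for large $a$ there is a $g_a$ with $\|g_a\|_a^2\le Ca^t$ and $|g_a-g|\le Ca^{-\beta}$ on the box.
\item On the cube, a fixed polynomial is within $P^{-20}$ of a function with $\|\cdot\|_1\le\pl$.
\item On any finite set of points at mutual distance at least $q$, the matrix of $\Gamma_1$ has smallest eigenvalue at least $\lambda(q,t)>0$, however many points there are.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), compare spectral densities.
Part (ii) is Lemma~4.3 of \citet{vdv2009}, and (iv) is Corollary~12.4 of \citet{wendland2005}.
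For (iii), Gaussian convolution is invertible on polynomials, so the polynomial equals $\int\Gamma_1(\cdot,u)q(u)\,du$ for another polynomial $q$.
Restrict the integral to $|u|\le C\sqrt{\log P}$.
The error is a Gaussian tail, and the norm is at most the integral of $|q|$ over that ball.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\K$ be the Gram matrix of $P$ vectors of squared norm at most $B$, each within $\varepsilon$ of an $m$-dimensional subspace.
Then
\[
\log\det(\I+\K/\sigma^2)\le m\log\Big(1+\frac{BP}{m\sigma^2}\Big)+\frac{P\varepsilon^2}{\sigma^2}.
\]
\end{lemma}
\begin{proof}
Split the vectors orthogonally, and use subadditivity of $\log\det(\I+\cdot)$ on positive semidefinite matrices.
Bound the part of rank at most $m$ by concavity of the logarithm, and the other part by its trace.
\end{proof}

The next lemma is a standard change of measure \citep[cf.][]{zhang2006}.

\begin{lemma}\label{lem:pac}
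Fix $\lambda>0$ and a data-independent distribution $\pi$ over functions.
Write $\Delta=f(\X)-f_*(\X)$.
With probability at least $1-2/P$, every distribution $Q$ satisfies
\begin{align}
\E_Q\big[2\e^T\Delta-\lambda\tau^2|\Delta|^2\big]&\le\tfrac2\lambda\big(\KL(Q\|\pi)+\log P\big),\label{eq:pac1}\\
P\,\E_Q\!\int([f]-f_*)^2d\mu&\le C\big(\E_Q|\Delta|^2+\KL(Q\|\pi)+\log P\big).\label{eq:pac2}
\end{align}
\end{lemma}
\begin{proof}
Let $l=([f]-f_*)^2/9\in[0,1]$.
For fixed $f$, both
\[
Z=\lambda\e^T\Delta-\tfrac12\lambda^2\tau^2|\Delta|^2\quad\text{and}\quad Z=(1-e^{-1})P\!\int l\,d\mu-\sum_il(x_i)
\]
satisfy $\E e^Z\le1$.
By Markov's inequality, each has $\E_\pi e^Z\le P$ with probability at least $1-1/P$.
Now use $\E_QZ\le\KL(Q\|\pi)+\log\E_\pi e^Z$.
\end{proof}

\section{Consistency with one hidden layer, and at finite width}\label{app:one}

For a prior $\pi_0$ with posterior $Q$, the free energy is
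\begin{equation}\label{eq:free}
F=-2\log\E_{\pi_0}e^{-|\y-f(\X)|^2/2\sigma^2}=2\KL(Q\|\pi_0)+\E_Q|\e-\Delta|^2/\sigma^2 .
\end{equation}
For a GP prior, $F$ is the sum of the first two terms in Eq.~\eqref{eq:J}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{The objective controls the error.}
By Eqs.~\eqref{eq:trace} and \eqref{eq:basic} and Lemma~\ref{lem:net}, the learned top kernel is uniformly within $P^{-10}$ of a member of a fixed family of $\exp(\pl)$ kernels.
Replacing it by that member changes $F$, and $\hat f$ uniformly on the cube, by $O(1/P)$.
Let $\pi_0$ be the GP for that member, $Q$ its posterior, and $\pi$ the uniform mixture of the GPs in the family.
Then $\KL(Q\|\pi)\le\KL(Q\|\pi_0)+\pl$.
Substituting Eq.~\eqref{eq:pac1}, with $\lambda=1/(\sigma\tau)$, into Eq.~\eqref{eq:free} gives
\begin{equation}\label{eq:oracle0}
(1-\tau/\sigma)\big(\E_Q|\Delta|^2+2\sigma^2\KL(Q\|\pi_0)\big)\le\sigma^2F-|\e|^2+\pl .
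\end{equation}
Jensen's inequality transfers this bound to $\Ein$.

For the test error, note that $f(x)$ is symmetric under $Q$ about its mean $\bar f(x)$.
So, with probability at least $1/2$, $[f(x)]$ is at least as far from $f_*(x)$ as $[\bar f(x)]$ is.
Equation~\eqref{eq:pac2} therefore also controls the mean, and
\begin{equation}\label{eq:oracle}
P(\Ein+\Et)\le C\big(\min J-|\e|^2/\sigma^2\big)+\pl .
\end{equation}

\emph{A good representation is cheap.}
Let $1\le a\le P$.
By Lemma~\ref{lem:gauss}(iii), there are $v_1,\dots,v_t$ of norm at most $\pl$ with $|\langle v_j,\phi_0\rangle-p_j|\le P^{-20}$ on the cube.
Let $\Pi$ project onto the subspace $V$ from Lemma~\ref{lem:net}, and set
\[
A=a^2\sum_jv_jv_j^*+P^{-40}\Pi+(I-\Pi).
\]
Then $D(A)\le a^2\sum_j|v_j|^2+40\dim V\log P\le a^2\pl$.
The resulting top kernel is within $P^{-10}$ of $\Gamma_a(p(x),p(x'))$, so we may compute $F$ with the latter.

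The set $ap([0,1]^d)$ is covered by $Ca^t$ unit balls.
By Lemma~\ref{lem:poly}, the features lie within $1/P$ of a subspace of dimension $a^t\pl$.
By Lemma~\ref{lem:det}, the log-determinant is at most $a^t\pl$.

For the quadratic term, use $g_a\circ p$ in Eq.~\eqref{eq:ridge}.
Its error vector has $|\Delta|^2\le CPa^{-2\beta}$, and $-2\e^T\Delta\le|\Delta|^2+2\tau^2\log P$ with probability at least $1-1/P$.
Hence
\[
\min J-|\e|^2/\sigma^2\le(a^2+a^t)\pl+CPa^{-2\beta}.
\]
As $t\ge2$, taking $a=P^{1/(2\beta+t)}$ in Eq.~\eqref{eq:oracle} gives the rate.

For general continuous $f_*$, apply the construction to a polynomial within $\varepsilon$ of $f_*$.
This adds $C\varepsilon^2P$ to the last bound, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
A squared-exponential GP has full support among the continuous functions on any compact set.
So, with positive probability, the first layer is uniformly close to a coordinate inclusion, the later hidden layers are close to the identity on a ball, and the output layer is close to a continuous extension of $f_*$.
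The DGP prior thus gives positive mass to $\{\sup|f-f_*|\le\varepsilon\}$, for every $\varepsilon>0$.
It follows that $\sigma^2F\le(|\e|+\varepsilon\sqrt P)^2+O(1)$.
Apply Eq.~\eqref{eq:oracle0} with $\pi=\pi_0$ equal to this prior, then Jensen's inequality, and let $\varepsilon\to0$.
\end{proof}

\section{Memorisation}\label{app:two}

We prove a version that will also apply to singular input distributions.

\begin{proposition}\label{prop:mem}
Fix $L\ge2$, $\sigma>0$, a kernel as in Eq.~\eqref{eq:general}, $\eta\in(0,1/2)$ and $M\ge1$.
Let $s=s_P\to0$ satisfy
\[
s\ge1/P,\qquad \nu\le MPs^2,\qquad \nu(P+s^{-d})=o(P^2).
\]
Suppose that, with high probability,
\begin{enumerate}[label=(\arabic*),noitemsep]
\item some $(1-\eta)P$ inputs are at mutual distance at least $s$, and
\item the inputs are covered by at most $\eta P$ sets of diameter at most $Ms$.
\end{enumerate}
Then $\min J\le C\eta\log(1/\eta)P$ with high probability, where $C$ does not depend on $\eta$ or $M$.
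\end{proposition}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $\eta$, $M$ or the small constant $\delta$ chosen below, while $O(\cdot)$ and $o(\cdot)$ may.
By \citet{schoenberg1938}, $k(R)=\int_0^\infty e^{-\theta R/2}\rho(d\theta)$ for a finite measure $\rho$.
As $k$ is not constant, some interval $\Theta=[\theta_0,\theta_1]\subset(0,\infty)$ has positive mass.

\emph{The first layer stretches the inputs.}
By Lemma~\ref{lem:gauss}(i), the input kernel dominates a multiple of $e^{-\varepsilon|x-x'|^2}$ for each small $\varepsilon$.
Its RKHS therefore contains the coordinates of $u(x)=xe^{-\varepsilon|x|^2}$.
Fix $\varepsilon$ so small that $u$ is bi-Lipschitz on the cube.
Let $\U$ have rows $u(x_i)$, and set
\[
a=\delta/s,\qquad \G_1=\K_0+a^2\U\U^T .
\]
Then $\nu D_1\le C\nu a^2\le CM\delta^2P$, which is at most $\eta P$ for small $\delta$.

\emph{The labels become visible.}
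Let $\phi_0$ be the feature map of the input kernel, and define
\[
E(x,x')=\int_\Theta e^{-\theta|\phi_0(x)-\phi_0(x')|^2/2}\rho(d\theta).
\]
This is a fixed continuous kernel, with positive values and constant diagonal.
Lemma~\ref{lem:gauss}(i) and the Schur product theorem give
\begin{equation}\label{eq:dominate}
\K_1\succeq c\,\big[E(x_i,x_j)\,\Gamma_{a\sqrt{\theta_0}}(u(x_i),u(x_j))\big]_{ij}.
\end{equation}
On the inputs in (1), the points $au(x_i)$ are $c\delta$-separated.
By Lemma~\ref{lem:gauss}(iv), the corresponding principal submatrix of $\K_1$ is at least $\lambda\I$, where $\lambda>0$ does not depend on $P$.
By interlacing, at most $\eta P$ eigenvalues of $\K_1$ are below $\lambda$.

Let $\e'$ be the projection of $\e$ onto the remaining eigenvectors.
As $\K_1$ is independent of $\e$, with high probability
\[
|\e-\e'|^2\le2\tau^2\eta P,\qquad \e'^T\K_1^{-1}\e'=O(P),\qquad \max_i|\xi'_i|^2=O(\log P).
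\]

For the signal, apply Lemma~\ref{lem:gauss}(i) again in Eq.~\eqref{eq:dominate}.
It shows that $\K_1$ dominates $ca^{-d}$ times the matrix of the fixed kernel $E\cdot\Gamma_{\sqrt{\theta_0}}(u,u')$.
The RKHS of that kernel contains $E(\cdot,0)\,g(u(\cdot))$ for every $g$ in a Gaussian RKHS, so it is dense in the continuous functions on the cube.
Choose $\tilde f$ in it with $|\tilde f-f_*|^2\le\eta$, and put $\z=\tilde f(\X)+\e'$.
Then
\[
|\y-\z|^2\le C\eta P,\qquad \z^T\K_1^{-1}\z=O(P+s^{-d}),\qquad \max_iz_i^2=O(\log P).
\]

\emph{The second layer amplifies them.}
Set
\[
b=\frac1{\eta P},\qquad \G_2=\K_1+b\,\z\z^T,\qquad \G_\ell=\K_{\ell-1}\quad(\ell>2).
\]
Then $\nu D_2\le\nu b\,\z^T\K_1^{-1}\z=o(P)$, and the later divergences vanish.

We claim that $\K_L\succeq cb\,\z'\z'^T$, where $z_i'=(1+o(1))z_i$ uniformly in $i$.
If $\alpha>0$, this holds with $\z'=\z$, because $\K(\G)\succeq\alpha\G$.
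If $\alpha=0$, keep only the linear term in the expansion of $e^{\theta G_{ij}}$:
\[
\K(\G)\succeq\int_\Theta\theta\,\mathbf T_\theta\G\mathbf T_\theta\,\rho(d\theta),\qquad \mathbf T_\theta=\operatorname{diag}(e^{-\theta G_{ii}/2}).
\]
The diagonal of $\G_2$ is $k(0)+o(1)$, and $\G_2\succeq b\,\z\z^T$.
Jensen's inequality gives the claim for $\K_2$, with $\z'$ a rescaled average of the vectors $\mathbf T_\theta\z$.
Later Gram matrices have diagonal exactly $k(0)$, so $\K_\ell\succeq c\K_{\ell-1}$ for $\ell>2$.
This proves the claim, and Eq.~\eqref{eq:ridge} yields
\[
\y^T(\K_L+\sigma^2\I)^{-1}\y\le\frac1{cb}+\frac{|\y-\z'|^2}{\sigma^2}\le C\eta P .
\]

\emph{The log-determinant stays small.}
If $x_i$ and $x_j$ lie in the same set from (2), then $R_{ij}(\G_1)\le CM^2\delta^2+o(1)$.
Applying the kernel maps $R$ to $\alpha R+2(k(0)-k(R))$, which is continuous and vanishes at zero.
The rank-one update adds $o(1)$.
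So $R_{ij}(\K_L)\le\eta$ for all such pairs, once $\delta$ is small enough.

We can write $\K_L=\alpha^La^2\U\U^T+\K'$, where $\K'\succeq0$ has diagonal at most $C$.
The first term has rank at most $d$, and contributes $O(\log P)$ to the log-determinant.
The features of $\K'$ lie within $\sqrt\eta$ of the span of $\eta P$ representatives.
By Lemma~\ref{lem:det}, they contribute at most $C\eta\log(1/\eta)P$.
Adding the terms of Eq.~\eqref{eq:J} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Given $\eta$, take $s=qP^{-1/d}$.
Conditional on the earlier inputs, each input falls within $s$ of one of them with probability at most $Cq^d$.
This is below $\eta/2$ for small $q$, so (1) holds by comparison with a binomial variable.
A grid gives (2), and the conditions on $\nu$ hold, for a sufficiently large $M$.
As $\eta$ is arbitrary, $\min J/P\to0$.

The first limit follows from Eq.~\eqref{eq:ridge}, and it implies the third because $|\e|^2/P\to\tau^2$.
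For the second, the posterior variances sum to
\[
\sigma^2\tr\big(\K_L(\K_L+\sigma^2\I)^{-1}\big)\le\sigma^2\log\det(\I+\K_L/\sigma^2)\le\sigma^2J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Leave $Q_1$ at its prior, so that $\K_1$ is the arc-cosine kernel.
On the sphere $S^d$, this kernel has eigenvalues of order $n^{-(d+3)}$ on harmonics of even degree $n$ \citep[Appendix~D]{bach2017}.
The directions of $(1,x)$ lie in an open hemisphere, so we can extend functions evenly.
The RKHS norm of a function supported in a fixed ball is therefore at most a constant times its Sobolev norm of order $(d+3)/2$.

Let $s=qP^{-1/d}$, and call an input isolated if no other lies within $s$ of it.
Let $\psi$ be smooth and supported in the ball of radius $1/2$, with $\psi(0)=1$.
Let $\z$ hold the values at the inputs of $\sum_{i\text{ isolated}}y_i\psi((x-x_i)/s)$.
Then $\E|\y-\z|^2\le Cq^dP$.
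The supports are disjoint, so scaling, and interpolation between integer Sobolev orders, give
\[
\z^T\K_1^{-1}\z\le C|\y|^2s^{-3}=O(P^{1+3/d}).
\]

Take $Q_2=\N(0,\K_1+b\,\z\z^T)$ with $b=1/(\eta P)$, and leave later layers at their priors.
Then $\nu D_2=o(P)$.
For $\mathbf f\sim\N(0,\G)$, the matrix $\E[\varphi(\mathbf f)\varphi(\mathbf f)^T]$ dominates $\G/2$, has the same diagonal as $\G$, and has squared distances at most twice those of $\G$.
The first property bounds the quadratic term by $C\eta P+|\y-\z|^2/\sigma^2$.
The others, with $b\max_iz_i^2\to0$, put the top features within $\sqrt\eta$ of a subspace whose dimension does not depend on $P$.
By Lemma~\ref{lem:det}, the log-determinant is at most $C\eta P$.
Markov's inequality, with $q$ and $\eta$ arbitrarily small, gives $\inf J/P\to0$.
The three limits follow as before.
\end{proof}

\section{The resolution of two hidden layers}\label{app:threshold}

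A divergence of $R$ lets one layer stretch distances by about $\sqrt R$, and so separate $R^{d/2}$ regions.
We show that two layers together separate no more, up to logarithms.
The first step is a rank argument of the kind used for sets with few distances.

\begin{lemma}\label{lem:pack}
Let $h$ be a polynomial on $\Reals^d$ of degree at most $\pl$, and let $1\le r\le P^C$.
A ball of radius $r$ contains at most $r^d\pl$ points of the image of $h$ at mutual distance at least $1/2$.
\end{lemma}
\begin{proof}
Suppose there are $n$ such points, $h(u_1),\dots,h(u_n)$.
A rescaled Chebyshev polynomial $q$ of degree at most $Cr\log(2n)$ satisfies $q(0)=1$ and $|q|\le1/(2n)$ on $[1/4,4r^2]$.
The matrix with entries $q(|h(u_i)-h(u_j)|^2)$ is diagonally dominant, so it has rank $n$.
Its columns are evaluations of polynomials in $d$ variables of degree at most $r\log(2n)\pl$.
Hence $n\le(r\log(2n)\pl)^d$.
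This forces $\log n=O(\log P)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:res}
Let $d\ge2$ and $1\le R\le P^2$.
There is a data-independent family of at most $\exp(R/\log P+\pl)$ partitions of the cube, each with at most $R^{d/2}\pl$ pieces, with the following property.
If $D(A_1)+D(A_2)\le R$ and $|w|\le P$, then on each piece of one of these partitions, $\langle w,\phi_2\rangle$ is within $1/P$ of a polynomial of degree $\pl$.
\end{lemma}
\begin{proof}
We build a partition from a short description of $(A_1,A_2)$, and let the family consist of the partitions that arise.
Below, $\Lambda_1,\Lambda_2,\Lambda_3$ are powers of $\log P$, chosen in that order.

\emph{Cells of the first layer.}
Record the map $\tilde h$ given by Lemma~\ref{lem:net}.
Choose a maximal $1$-separated subset of its image, and divide the cube into cells according to the nearest centre.
By Eq.~\eqref{eq:trace}, $h_1$ is $2\sqrt R$-Lipschitz, so there are $N\le CR^{d/2}$ cells.
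Call two cells neighbours if their centres are within $\log P$.
By Lemma~\ref{lem:pack}, each cell has at most $\Lambda_1$ neighbours, including itself.

\emph{The cells share the budget of the second layer.}
Let $r_j$ be the supremum of $|h_2|$ on cell $j$, attained at a point $u_j$ of its closure.
The Gram matrix of the vectors $\phi_1(u_j)$ has row sums at most $\Lambda_1+Ne^{-(\log P-3)^2/2}\le2\Lambda_1$.
Thus $\|\sum_j\phi_1(u_j)\phi_1(u_j)^*\|\le2\Lambda_1$, and Eq.~\eqref{eq:trace} gives
\begin{equation}\label{eq:share}
\sum_j(r_j^2-2)_+\le\sum_j\big\langle\phi_1(u_j),(A_2-2I)_+\phi_1(u_j)\big\rangle\le4\Lambda_1R .
\end{equation}

\emph{Few cells need subdividing.}
By Lemma~\ref{lem:poly}, on each cell $h_2$ is within $P^{-20}$ of a polynomial of degree $\pl$.
The squared distance function of this polynomial lies in a sup-norm ball of radius $P^C$, in a space of dimension $\pl$.
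So, for each cell, there is a list of at most $e^{\Lambda_2}$ distance functions, one of which reproduces $|h_2(x)-h_2(x')|$ on that cell to within $1/P$.

Call cell $j$ active if $r_j^2>\Lambda_3$.
By Eq.~\eqref{eq:share}, at most $8\Lambda_1R/\Lambda_3$ cells are active.
For each active cell, record its index and its entry in the list.
If $\Lambda_3\ge8\Lambda_1(\Lambda_2+\log(N+1))\log P$, there are at most $e^{R/\log P}$ possible records.

Split each active cell by nearest centre, using a maximal $1$-separated set for the recorded distance.
Lemma~\ref{lem:pack} bounds the number of resulting pieces by $r_j^d\pl$.
Since $d\ge2$, the total number of pieces is at most
\[
N+\pl\sum_{j\text{ active}}r_j^d\le N+\pl\Big(\sum_{j\text{ active}}r_j^2\Big)^{d/2}\le R^{d/2}\pl .
\]
Both $h_1$ and $h_2$ have diameter at most $\pl$ on every piece, so Lemma~\ref{lem:poly} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
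First consider the NNGP.
Its log-determinant is at most $\pl$, by Lemmas~\ref{lem:poly} and \ref{lem:det}.
Its kernels satisfy $\K_2\succeq e^{-1}\K_1\succeq e^{-2}\K_0$.
Lemma~\ref{lem:gauss}(iii) and Eq.~\eqref{eq:ridge} therefore give
\[
\min J\le|\e|^2/\sigma^2+\pl .
\]

For each power of two $R\le P^2$, the functions in Lemma~\ref{lem:res} are bounded by $P$.
Discretising the piecewise polynomials gives a sup-norm $2/P$-net for them, whose size has logarithm at most $R^{d/2}\pl$.
Let $\pi$ choose $R$ uniformly, and then choose a uniform element of its net.

At a minimiser, put $D=D_1+D_2$, and take the smallest $R\ge\max(1,D)$.
Let $f$ be the net element nearest to $\hat f$, with error vector $\Delta$.
By Eq.~\eqref{eq:basic},
\[
\sigma^2\nu D+|\e-\Delta|^2\le|\e|^2+\pl .
\]
Apply Eq.~\eqref{eq:pac1} to the point mass at $f$, with $\lambda=1/(2\tau^2)$:
\[
\sigma^2\nu D+\tfrac12|\Delta|^2\le(1+D)^{d/2}\pl .
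\]
If $D\ge1$, this and $D\le CP/\nu$ imply $\nu\le(P/\nu)^{d/2-1}\pl$, that is, $\nu\le\nu_*\pl$.
That is impossible when the constant in the theorem is large enough.
So $D<1$ and $|\Delta|^2\le\pl$, which bounds $\Ein$.
As $R=1$, Eq.~\eqref{eq:pac2} bounds $\Et$.
\end{proof}

\section{Lower bounds on the test error}\label{app:test}

We use one fact about the noise.
With high probability, at least $0.61P$ of the $|\xi_i|$ exceed $\tau/2$.
On that event, for every function $f$,
\begin{equation}\label{eq:wrong}
|\y-f(\X)|^2\le\frac{\tau^2P}{1600}\quad\Longrightarrow\quad|f(x_i)-f_*(x_i)|\ge\frac\tau4\ \text{ for at least }0.6P\text{ inputs}.
\end{equation}

\begin{lemma}\label{lem:spike}
Let $f_*$ be a polynomial.
Fix a data-independent family of $e^{o(P)}$ collections, each of at most $S$ disjoint measurable sets, where $S\ge P$.
With high probability, the following holds for every $f$.
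Suppose that $|\y-f(\X)|^2\le\tau^2P/1600$, that $f$ is within $1/P$ of a polynomial of degree $\pl$ on each set of some collection, and that those sets contain at least $0.99P$ inputs.
Then
\[
\int([f]-f_*)^2d\mu\ge\frac{P}{S\pl}.
\]
\end{lemma}
\begin{proof}
Let $m=\pl$ be the dimension of the space of polynomials concerned, which we may take to contain $f_*$.
For each collection, cut its sets into parts of mass $1/(100S)$.
The leftovers have total mass at most $0.01$.

Draw $200m$ independent points from $\mu$ conditioned on a part $\Omega$, and regard them as linear functionals on the polynomials.
Choose a basis for their span, from among them, with maximal volume.
By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$ \citep[a barycentric spanner;][]{awerbuch2008}.
By exchangeability, with probability at least $0.995$ the first point is such a combination of at most $m$ other points.

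Call $x\in\Omega$ typical if this event has conditional probability at least $1/2$ when the first point is $x$.
At most a fraction $0.01$ of $\Omega$ is atypical.
On the event, any polynomial $g$ has $|g|\ge|g(x)|/m$ at one of the other points.
A union bound shows that, for typical $x$ and every $g$,
\begin{equation}\label{eq:spread}
\mu\big\{x'\in\Omega:|g(x')|\ge|g(x)|/m\big\}\ge\frac{\mu(\Omega)}{400m}.
\end{equation}

Now reveal the inputs in order.
Call an input bad if it lies in a leftover, is atypical, or lies in a part that already contains an input.
Each is bad with conditional probability at most $0.03$.
So at most $0.05P$ are bad, except with probability $e^{-cP}$, and this holds for all collections at once.

By Eq.~\eqref{eq:wrong}, at least $P/2$ distinct parts contain a typical input at which $|f-f_*|\ge\tau/4$.
By Eq.~\eqref{eq:spread}, $|f-f_*|\ge\tau/(8m)$ on a fraction $1/(400m)$ of each such part.
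Finally, $|[f]-f_*|\ge\min(1,|f-f_*|)$, and summing over the parts gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(a)]
By Eq.~\eqref{eq:basic}, Lemma~\ref{lem:res} applies with $R=CP/\nu$.
Its family has size $e^{o(P)}$, because $\nu\ge c$.
By Theorem~\ref{thm:two}, $\hat f$ fits the labels.
Apply Lemma~\ref{lem:spike} with $S=(P/\nu)^{d/2}\pl$, and note that $P/(P/\nu)^{d/2}=(\nu/\nu_*)^{d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(b)]
The construction in Proposition~\ref{prop:mem} still gives $\min J=o(P)$.
Indeed, its $\G_2$ dominates $b\,\z\z^T$, has bounded diagonal, and has small distances within each covering set.

The predictor is now $\langle A_2^{1/2}w,\phi_1\rangle$.
It is therefore within $1/P$ of a polynomial of degree $\pl$ on each first-layer cell from the proof of Lemma~\ref{lem:res}.
There are only $\exp(\pl)$ possible partitions into such cells.
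Call a cell light if its mass is below $1/(1000\Lambda_1P)$.
We show that few inputs lie in light cells.

Suppose that $n$ inputs lie in pairwise non-neighbouring cells.
Their submatrix of $\K_1$ is at least $\I/2$, so $\K_1$ has $n$ eigenvalues of at least $1/2$.
At most $CD_2$ eigenvalues of $A_2$ are below $1/2$, so $\G_2$ has at least $n-CD_2$ eigenvalues of at least $1/4$.
Both $D_2$ and the log-determinant are $o(P)$, so $n=o(P)$.

For a fixed partition, reveal the inputs in order.
Each falls in a light cell that neighbours an occupied cell with conditional probability at most $0.001$.
With high probability, this happens at most $0.002P$ times, for every partition.
The other inputs in light cells occupy pairwise non-neighbouring cells, so there are $o(P)$ of them.
Thus at least $0.99P$ inputs lie in cells that are not light.
Apply Lemma~\ref{lem:spike} to those cells, with $S=1000\Lambda_1P$.
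\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}(c)]
Let $m_j=2^{j^2}$ for $j\ge2$.
Under $\mu$, let the binary digits of all coordinates be independent and fair, except that digits in positions $(m_j,jm_j]$ are zero.
The first $m_j$ digits divide the support into $n_j=2^{dm_j(1-o(1))}$ clusters of equal mass.
These have diameter at most $\sqrt d\,2^{-jm_j}$, and mutual distance at least $s=2^{-m_j-1}$.

Fix a small $\eta$, and take $P=\lfloor\eta n_j/2\rfloor$.
Each input falls in an occupied cluster with conditional probability at most $\eta/2$, which gives condition (1) of Proposition~\ref{prop:mem}.
Grouping clusters by all but a large constant number of their last digits gives (2).
As $d\ge3$, we have $Ps^2\to\infty$ and $s^{-d}=P^{1+o(1)}$, so the conditions on $\nu$ hold.

For small enough $\eta$, the proposition gives the hypothesis of Eq.~\eqref{eq:wrong}.
So at least $P/2$ distinct clusters contain a point where $|\hat f-f_*|\ge\tau/4$.
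By Eqs.~\eqref{eq:trace} and \eqref{eq:basic}, $\hat f$ is $P^C$-Lipschitz, whereas the cluster diameters are eventually smaller than any power of $1/P$.
Hence $|\hat f-f_*|\ge\tau/8$ throughout these clusters.
Their total mass is at least $\eta/5$, so $\Et\ge(\eta/5)\min(1,\tau/8)^2$.
\end{proof}

\section{The lower bound for all regularisation strengths}\label{app:tuning}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
The value $\min J$ increases with $\nu$.
So Theorem~\ref{thm:two} at $\nu_*$ gives $\Ein\to\tau^2$ simultaneously for all $\nu\le\nu_*$.

For $\nu>\nu_*$, Eqs.~\eqref{eq:trace} and \eqref{eq:basic} give $\|A_\ell\|\le CP^{2/d}$.
Every $h_\ell$ is then $CP^{L/d}$-Lipschitz.
Cut any line parallel to the first axis into $\lceil P^{L/d}\rceil$ equal intervals.
By Lemma~\ref{lem:poly}, on this line $\hat f$ is within $P^{-2L}$ of a function $q$ that is a polynomial of degree $\pl$ on each interval.
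Counting monotone pieces, the total variation of $[q]$ is at most $V=P^{L/d}\pl$.
Integration by parts gives
\[
\Big|\int_0^1[q](t)\cos(2\pi2^jt)\,dt\Big|\le2^{-j}V ,
\]
while the same integral for $f_*$ is $2^{-j/2}/6$.

Choose $j$ with $12V\le2^{j/2}\le24V$.
The two integrals then differ by at least $c/V$, which is much larger than $P^{-2L}$.
By the Cauchy--Schwarz inequality, the squared error on every such line is at least $c/V^2$, so $\Et\ge P^{-2L/d}/\pl$.

For the NNGP, every $h_\ell$ is $1$-Lipschitz, and the same argument applies with $V=\pl$.
\end{proof}

\end{document}
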